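# A Sharp Sample-Size Threshold for Noise Alignment along Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear regression with $n$ Gaussian inputs in dimension $d$, Wang and Wu proved that SGD noise aligns with the curvature at every parameter and in every direction once $n\gtrsim d^2$. We determine how far the sample size can be reduced when the noise is averaged over the law of the SGD iterate, which is the form their escape analysis uses. There is a sharp threshold at $n_*=\chi\sqrt{8d\log d}$, where $\chi$ is an explicit function of the learning rate. For $n\ll d$ above the threshold, alignment holds in all directions and at all times. Below it, a single training example eventually carries a fraction $1-n/n_*$ of the expected loss, and alignment fails by a factor of order $n$. The results extend to anisotropic inputs. We also determine the long-time escape direction of SGD without assuming alignment, and show that Wang and Wu's lower bound on it is asymptotically an equality at their learning rate.

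## 1 Introduction

Consider the square loss $\mathcal L=\frac1n\sum_i\ell_i$ and the SGD iteration $\theta_{t+1}=\theta_t-\eta\nabla\ell_{i_t}(\theta_t)$. Its noise covariance is $\Sigma_0=\Sigma_1-\nabla\mathcal L\nabla\mathcal L^\top$, where $\Sigma_1=\frac1n\sum_i\nabla\ell_i\nabla\ell_i^\top$. Many analyses use the approximation [2]
$$\Sigma_1(\theta)\approx2\mathcal L(\theta)G(\theta),\tag{1}$$
where $G$ is the empirical Fisher matrix. For linear models $G$ is the Hessian.

**Uniform alignment.** Wang and Wu [1] test (1) through the ratio $g(\theta;v)=v^\top\Sigma_1v/(2\mathcal L\,v^\top Gv)$. They bound it above and below for all $\theta$, using $n\gtrsim d^2$ samples for all directions and $n\gtrsim d\log d$ for fixed ones. No bound over all $\theta$ and $v$ is possible when $n\le d$: some $\theta$ has exactly one nonzero residual, and there $\sup_vg=n$.

**Alignment along SGD.** Experiments nevertheless show alignment with $n<d$ [1, 3], and both papers point to the regions SGD visits as the relevant ones. Indeed, let $w_t=\theta_t-\theta^*$ for an interpolating $\theta^*$, and let $(\lambda,u)$ be an eigenpair of $G$. Then
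$$\mathbb E(u^\top w_{t+1})^2=(1-2\eta\lambda)\,\mathbb E(u^\top w_t)^2+\eta^2\,u^\top\mathbb E[\Sigma_1(\theta_t)]u .$$
The escape analysis of [1] rests on this recursion, so it needs (1) only after averaging over the law of $\theta_t$. We ask how many samples that requires.

### 1.1 Our contribution

For isotropic inputs our results read as follows.

- **A lower bound.** If $n/n_*\to r<1$, one example acquires a fraction $1-r$ of the expected loss within polynomially many steps. The alignment ratio in the worst direction is then $(1-r+o(1))n$ (Theorem 3.3).
- **A matching upper bound.** If $n/n_*\to r>1$ and $n\ll d$, the ratio is bounded above and below at all times. Its long-time extremes are asymptotically $r/(r\pm1)$ (Theorem 3.2). At unstable learning rates, long-time alignment continues to hold whenever $n\gg n_*$ and $\log n\ll d$ (Theorem 4.1).
- **The escape direction.** We compute the long-time ratio between the loss in flat and in sharp directions. At the learning rate of [1, Theorem 5.2], the lower bound stated there is attained with constant $1$ (Theorem 5.1).

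### 1.2 Other related work

**The noise geometry.** Wu, Wang and Su [3] prove alignment for over-parameterized linear models with infinite data. Zhang, Yang and Tu [4] study superlinear relations between noise and curvature. The closest results along trajectories are those of Paquette et al. [5, 6]. In particular, [6] justifies (1) for suitable quadratic statistics when $n$ and $d$ are polynomially related, over a fixed number of epochs. Fan and Wang [7] derive high-dimensional limits for multi-index models. Our threshold concerns unbounded horizons, and we know of no earlier sample-size threshold in that setting.

**Mean-square stability.** The second-moment operator of SGD is studied in [8, 9], and Mulayoff and Michaeli [9] show that it has a positive semidefinite dominant eigenmatrix. Dexter et al. [10] bound the stable learning rates through a coherence measure, which compares collective curvature with that of individual examples. We determine the shape of the dominant eigenmatrix for random data, where a similar competition decides the outcome.

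**Localization.** Our proof reduces SGD to a perturbed random Schrödinger operator on the complete graph. Aizenman, Shamis and Warzel [11, Theorem 2.1] established the ground-state transition of the unperturbed operator, and the same condensation mechanism appears in Kingman's selection–mutation model [12]. Here the edge weights are random, correlated with the potential and dependent on the eigenvalue, so we give a direct proof.

## 2 Preliminaries

**Notation.** For a positive semidefinite $A$, put $\mathrm{srk}(A)=\mathrm{tr}(A)/\|A\|$. Matrices carry the Frobenius inner product. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. In Section 3 and Appendix B these may depend on the constant $\gamma_0$ introduced there.

**Problem setup.** As in [1], the inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,S)$. We take $\ell_i(\theta)=\frac12(x_i^\top(\theta-\theta^*))^2$, so that $G=\frac1n\sum_ix_ix_i^\top$. Put
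$$R=\frac{\mathrm{tr}(S)^2}{\mathrm{tr}(S^2)},\qquad d_{\rm eff}=\mathrm{srk}(S^2),\qquad\gamma=\eta\,\mathrm{tr}(S).$$
Then $d_{\rm eff}\le\mathrm{srk}(S)=\sqrt{R\,d_{\rm eff}}\le R$, so $d_{\rm eff}$ is the effective dimension of [1]. All three quantities equal $d$ when $S=I_d$.

The indices $i_t$ are i.i.d. uniform and independent of $\theta_0$. Expectations are over the indices and $\theta_0$, with the data fixed, and we assume $0<\mathbb E\mathcal L(\theta_0)<\infty$. The initialization is *isotropic* if $\mathbb E[w_0w_0^\top]$ is a multiple of $I$, as in [1, Figure 3].

**Definition 2.1 (Mean directional alignment).** For $v$ with $Gv\ne0$, let
$$\bar g_t(v)=\frac{v^\top\mathbb E[\Sigma_1(\theta_t)]v}{2\,\mathbb E[\mathcal L(\theta_t)]\;v^\top Gv}.$$

Let $p_{t,i}=\mathbb E\ell_i(\theta_t)/\sum_j\mathbb E\ell_j(\theta_t)$ be the share of example $i$ in the expected loss. Then
$$\bar g_t(v)=\frac{\sum_inp_{t,i}(x_i^\top v)^2}{\sum_i(x_i^\top v)^2}.\tag{2}$$
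Thus $\bar g_t$ lies between $\min_inp_{t,i}$ and $\max_inp_{t,i}$. It attains both values when the inputs are linearly independent.

**Second moments.** Let $\mathcal X$ be the span of the inputs, and let $M_t$ be the second-moment matrix of the projection of $w_t$ onto $\mathcal X$. As operators on $\mathcal X$,
$$M_{t+1}=\mathcal TM_t,\qquad\mathcal TM=\frac1n\sum_iA_iMA_i,\qquad A_i=I-\eta x_ix_i^\top .$$
The following is a form of the Perron–Frobenius theorem for positive maps; compare [9, 13].

**Lemma 2.2.** *If $\dim\mathcal X\ge3$, then almost surely, for every $\eta>0$, the spectral radius $\rho$ of $\mathcal T$ is a simple eigenvalue and the only eigenvalue of modulus $\rho$. Its eigenmatrix $\Phi$ can be taken positive definite.*

With $\|\Phi\|_F=1$, it follows that $\rho^{-t}M_t\to\langle M_0,\Phi\rangle\Phi\neq0$. Hence the limits $p_\infty$ and $\bar g_\infty$ exist and do not depend on the initialization. We call $\eta$ *unstable* if $\rho>1$.

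Finally, $\mathbb E(v^\top\nabla\mathcal L(\theta_t))^2=v^\top GM_tGv$. Using the centered covariance $\Sigma_0$ in Definition 2.1 therefore lowers the ratio by at most
$$1/\mathrm{srk}(G^{1/2}M_tG^{1/2})\le1.\tag{3}$$

## 3 The threshold for directional alignment

Define
$$\chi(\gamma)=\frac{\gamma\,|\gamma-1|}{1+(\gamma-1)^2},\qquad a_n=\frac{4\chi(\gamma)\sqrt{R\log n}}{n},\qquad n_*=\chi(\gamma)\sqrt{8R\log R}.$$
When $\chi(\gamma)$ stays away from zero, $n/n_*\to r\in[0,\infty]$ is equivalent to $a_n\to1/r$.

**Assumption 3.1.** We consider a sequence of problems with $n\to\infty$, $n=o(\mathrm{srk}(S))$ and $\log^3n=o(d_{\rm eff})$. We assume $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$, and $a_n\to a\in[0,\infty]$.

For $S=I_d$ the size conditions say $1\ll n\ll d$. Limits below are in probability over the data. The learning rate may be stable or unstable. It may also depend on the data, since the events used in the proofs do not involve it.

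### 3.1 Above the threshold

**Theorem 3.2 (Alignment).** *Suppose Assumption 3.1 holds with $a<1$. Then*
$$\sup_v\bar g_\infty(v)\to\frac1{1-a},\qquad\inf_v\bar g_\infty(v)\to\frac1{1+a}.$$
*For isotropic initialization, uniformly over all $t\ge0$ and all $v$,*
$$\frac{1-a}{(1+a)^2}-o(1)\le\bar g_t(v)\le\frac{1+a}{(1-a)^2}+o(1).$$
*The same statements hold with $\Sigma_0$ in place of $\Sigma_1$.*

In particular, when $\sqrt{d\log d}\ll n\ll d$, approximation (1) is asymptotically exact in the mean, in every direction and at every time.

### 3.2 Below the threshold

Let $i_*$ index the longest input if $\gamma>1$, and the shortest if $\gamma<1$.

**Theorem 3.3 (Condensation).** *Suppose Assumption 3.1 holds with $a>1$, and let the initialization be isotropic. Put $t_*=(1+n/\gamma^2)\sqrt R\,\log^3n/\chi(\gamma)$. Uniformly over $t_*\le t\le\infty$,*
$$p_{t,i_*}\to1-\frac1a,\qquad\max_{j\ne i_*}p_{t,j}\to0,\qquad\frac1n\sup_v\bar g_t(v)\to1-\frac1a .$$
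*If $S=I_d$, then the eigenvectors $u_1,\dots,u_n$ of $G$ in $\mathcal X$ also satisfy*
$$\max_k\bar g_t(u_k)\ge\tfrac12\big(1-1/a-o(1)\big)\log n .$$

Below the threshold, one eigenvalue of $\mathbb E\Sigma_1(\theta_t)$ carries a fixed fraction of the trace, although the nonzero eigenvalues of $G$ are asymptotically equal. By (3), the eigen-directional Assumption 5.1 of [1] cannot hold with bounded constants even on average along SGD. The loss-alignment metric of [1] does not detect this failure, since their Theorem 3.3 makes it tend to $1$ on both sides of the threshold.

**Where the threshold comes from.** An example of extreme norm retains loss better than a typical one, by a relative amount of order $\sqrt{\log n/d}$. Updates also pass loss between examples. The rate is of order $1/d$ per pair, hence $n/d$ in total. The two effects balance at $n\asymp\sqrt{d\log n}$.

**Special learning rates.** The stability edge is at $\gamma=2+o(1)$, and the rate $\eta=\beta/\|G\|_F$ of [1] has $\gamma=(1+o(1))\beta\sqrt n$. In both cases $\chi\to1$, so the threshold is $\sqrt{8R\log R}$. At $\gamma=1$ we have $\chi=0$, and Theorem 3.2 applies however slowly $n$ grows.

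## 4 Alignment at larger sample sizes

For unstable learning rates we can drop the condition $n=o(\mathrm{srk}(S))$ and give a non-asymptotic bound. Put
$$\varepsilon=\frac{\sqrt{R\log n}}n+\sqrt{\frac{\log n}{d_{\rm eff}}}.$$

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. If $n\ge3$ and $\varepsilon\le c$, then with probability at least $1-C/n$, for all unstable $\eta$ simultaneously,*
$$\sup_v|\bar g_\infty(v)-1|\le\max_i|np_{\infty,i}-1|\le C\varepsilon .$$
*The bound $C\varepsilon$ on the alignment error also holds with $\Sigma_0$ in place of $\Sigma_1$.*

Figure 2(a) of [1] examines the scalings $n=d/8$ and $n=8\log d$ at a random parameter and reports alignment in both. Along an escape they behave differently. Theorem 4.1 covers the first, while the second falls under Theorem 3.3 with $a=\infty$.

## 5 The direction of escape

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $G$, with eigenvectors $u_i$. Following [1], for $1\le k<\dim\mathcal X$ set
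$$D_{t,k}=\frac{\sum_{i>k}\lambda_i\,\mathbb E(u_i^\top w_t)^2}{\sum_{i\le k}\lambda_i\,\mathbb E(u_i^\top w_t)^2}.$$
Assuming alignment at every parameter, [1, Theorem 5.2] gives $D_{t,k}\gtrsim\sum_{i>k}\lambda_i^2/\sum_{i\le k}\lambda_i^2$ for $\eta=\beta/\|G\|_F$ and large $t$.

**Theorem 5.1 (Escape direction).** *On the event of Theorem 4.1, let $\eta$ be unstable and put $\sigma=(\rho-1)/(2\eta)$. Then, for every $k$,*
$$D_{\infty,k}=(1+O(\varepsilon))\frac{\sum_{i>k}\lambda_i^2/(\lambda_i+\sigma)}{\sum_{i\le k}\lambda_i^2/(\lambda_i+\sigma)},\qquad\frac\eta2\sum_i\frac{\lambda_i^2}{\lambda_i+\sigma}=1+O(\varepsilon).$$
*Every $\eta=\beta/\|G\|_F$ with $\beta\ge1$ is unstable, and for it*
$$D_{\infty,k}=(1+O(\varepsilon))\frac{\sum_{i>k}\lambda_i^2}{\sum_{i\le k}\lambda_i^2}.$$

The bound of [1] therefore cannot be improved at its own learning rate. Closer to the stability edge the escape is flatter: as $\sigma\downarrow0$, the squares are replaced by first powers. The equation for $\sigma$ is the growth-rate equation of the Volterra model in [5]. Theorem 4.1 is what justifies it for SGD when $t\to\infty$ at fixed $n$ and $d$.

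## 6 Concluding remark

Averaged along SGD, directional alignment needs about $\sqrt{d\log d}$ samples, and we have identified the constant. Our results concern expectations over the sampling, as does the escape theorem of [1]. Such expectations can be dominated by rare runs, and we make no claim about a typical run. For nonlinear models the results apply only to linearizations with Gaussian features. We leave open the critical case $a=1$, and an all-time version of Theorem 4.1.

---

# Appendix

Rescale so that $\mathrm{tr}\,S=1$. Then $\eta=\gamma$, $\|S\|_F=R^{-1/2}$ and $\|S\|=(R\,d_{\rm eff})^{-1/2}$. Let $X$ have rows $x_i^\top$, and write
$$W=XX^\top,\quad K=X^\top X=nG,\quad\kappa=n/R,\quad\nu=\sqrt{\log n/R},\quad p=p_\infty .$$
In this notation $a_n=4\chi\nu/\kappa$.

## A Proofs of Section 2 and common tools

### A.1 Proof of Lemma 2.2

The map $\mathcal T$ is self-adjoint and preserves positive semidefiniteness. Suppose $\mathcal TM=\pm\rho M$ with $M\neq0$ symmetric. Write $M=M_+-M_-$ and $|M|=M_++M_-$. Then
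$$\rho\|M\|_F^2=|\langle M,\mathcal TM\rangle|\le\langle|M|,\mathcal T|M|\rangle,$$
which forces $\mathcal T|M|=\rho|M|$.

The range of a nonzero positive semidefinite $\rho$-eigenmatrix is invariant under every $A_i$, so it contains some $x_i$. Almost surely all $x_i^\top x_j\ne0$, so it contains every $x_j$. Such an eigenmatrix is therefore positive definite on $\mathcal X$.

If $\mathcal TM=\rho M$, then $\mathcal TM_\pm=\rho M_\pm$, so one of $M_\pm$ vanishes. Hence no nonzero $\rho$-eigenmatrix is traceless, and $\rho$ is simple.

If $\mathcal TM=-\rho M$, then $\mathcal TM_\pm=\rho M_\mp$. So $A_1$ maps the range of each of $M_\pm$ into that of the other, and these ranges are orthogonal complements. The spectrum of $A_1$ is then symmetric about zero. This is impossible in dimension at least $3$, because all but one of its eigenvalues equal $1$. ∎

### A.2 Reduction to an $n\times n$ matrix

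Suppose $\mathcal TM=(1+2\gamma z/n)M$, and put $q_i=x_i^\top Mx_i$. Expanding $\mathcal T$ gives
$$(z+K)M+M(z+K)=\gamma\sum_jq_jx_jx_j^\top.\tag{4}$$
If $z+K\succ0$ on $\mathcal X$, the solution of this Lyapunov equation is
$$M=\gamma\int_0^\infty e^{-\tau(z+K)}\Big(\sum_jq_jx_jx_j^\top\Big)e^{-\tau(z+K)}d\tau.\tag{5}$$
Since $Xe^{-\tau K}X^\top=We^{-\tau W}$, we obtain
$$q=\gamma B(z)q,\qquad B_{ij}(z)=\int_0^\infty\big[(We^{-\tau(z+W)})_{ij}\big]^2d\tau.\tag{6}$$
The matrix $B(z)$ is symmetric and entrywise nonnegative. Its row sums are
$$h_i=\tfrac12\psi_z(W)_{ii},\qquad\psi_z(\lambda)=\frac{\lambda^2}{z+\lambda}.$$

Let $z_0$ be the value of $z$ for $M=\Phi$. Testing (4) on a bottom eigenvector of $K$ in $\mathcal X$ shows that $z_0+K\succ0$ there. In this case $q$ is a positive multiple of $p$. Summing (6), and bounding $q_j$ in (5), gives
$$\frac1\gamma=\sum_ip_ih_i,\qquad(\min_iq_i)\Psi\preceq\Phi\preceq(\max_iq_i)\Psi,\qquad\Psi=\frac\gamma2K(z_0+K)^{-1}.\tag{7}$$

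### A.3 Estimates for the data

Define $Q_{ij}=W_{ij}^2/\kappa$ for $i\ne j$, and $Q_{ii}=0$. Put $\delta_0=\sqrt{\log n/d_{\rm eff}}+n^{-1/4}$.

**Lemma A.1.** *Suppose $\log n/d_{\rm eff}$ is below a small absolute constant. With probability at least $1-C/n$, for all $i\ne k$,*
$$|W_{ii}-1|\lesssim\nu,\qquad\|W-I\|\lesssim\sqrt\kappa+n\|S\|,\qquad\sum_jQ_{ij}=1+O(\delta_0),$$
$$n(Q^2)_{ik}=1+O(\delta_0),\qquad n(Q^2)_{ii}\le4,\qquad\sum_j\min(Q_{ij},Q_{kj})\ge\tfrac14 .$$

*Proof.* By Lemma D.1, for $x\sim\mathcal N(0,S)$ and a fixed symmetric $A$,
$$|x^\top Ax-\mathrm{tr}(SA)|\lesssim\|A\|\nu\quad\text{with probability at least }1-n^{-4}.\tag{8}$$
Taking $A=I$ gives the first bound. For a unit $u\in\mathbb R^n$ we have $X^\top u\sim\mathcal N(0,S)$. Lemma D.1 and a $1/4$-net with at most $9^n$ points then give the second.

Given $x_i$ and $x_k$, the pairs $(g,g')=\sqrt R\,(W_{ij},W_{kj})$ for $j\ne i,k$ are i.i.d. centered Gaussian. Apply (8) with $A=RS$ to $x_i$, $x_k$ and $(x_i+x_k)/\sqrt2$. This shows that their covariance is $I_2+O(\delta_0)$ for all $i\neq k$. The conditional means of
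$$g^2,\qquad g^2g'^2,\qquad g^4,\qquad\min(g^2,g'^2)$$
are therefore $1$, $1$, $3$ and $1-2/\pi$, each up to $O(\delta_0)$. For $g^2$ and $g^4$ we condition on $x_i$ alone and use all $j\ne i$.

By the Marcinkiewicz–Zygmund inequality, each empirical average has twelfth central moment $O(n^{-6})$. It deviates from its mean by more than $n^{-1/4}$ with probability $O(n^{-3})$. A union bound over $i$ and $k$ finishes the proof. ∎

Let $\omega_i=\pm(W_{ii}-1)/(2\nu)$, with the plus sign if and only if $\gamma\ge1$.

**Lemma A.2.** *Suppose $n\to\infty$ and $\log^3n=o(d_{\rm eff})$. For either sign, $\max_i\omega_i\to1$, $\min_i\omega_i\to-1$ and $\frac1n\sum_i\omega_i^2\to0$. Moreover, for any deterministic $\Gamma=o(1/\log n)$, with probability tending to one:*

1. *the two largest $\omega_i$ differ by at least $2\Gamma$;*
2. *the set $J=\{j:|\omega_j|>(\log n)^{-1/4}\}$ has at most $n/\log^4n$ elements.*

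*Proof.* Put $\zeta_i=\sqrt{2\log n}\,\omega_i$. These are i.i.d. copies of $\pm\sum_k\alpha_k(g_k^2-1)$, where the $g_k$ are independent standard Gaussians, $2\sum_k\alpha_k^2=1$ and $2\max_k\alpha_k=\sqrt{2/d_{\rm eff}}$. For $m\ge3$, the $m$th cumulant has modulus
$$2^{m-1}(m-1)!\sum_k\alpha_k^m\le m!\,(2/d_{\rm eff})^{(m-2)/2}.$$
Since $\sqrt{\log n}=o(d_{\rm eff}^{1/6})$, Lemma D.2 shows that both tails are asymptotically Gaussian at levels $O(\sqrt{\log n})$.

With the Gaussian centering $b_n=(1+o(1))\sqrt{2\log n}$, we get $n\,\mathbb P(\zeta_i\ge b_n+u/\sqrt{2\log n})\to e^{-u}$ for each $u$, and likewise for $-\zeta_i$. The two largest rescaled values thus converge in law to the top two points of a Poisson process with intensity $e^{-u}du$. This gives the extremes and item 1.

Finally, $\omega_i$ has second moment $1/(2\log n)$, and Lemma D.1 gives $\mathbb P(j\in J)\le2e^{-c\sqrt{\log n}}$. The remaining claims follow from Markov's inequality. ∎

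## B Proofs of Section 3

We work on the events of Lemmas A.1 and A.2. Put $Y=W-I$ and
$$\delta=\delta_0+\sqrt\kappa+n\|S\|.$$
Since $\kappa\le n\|S\|$, Assumption 3.1 gives $\delta\to0$. We have $\|Y\|\lesssim\delta$, so the inputs are linearly independent. Since $\nu^2/\kappa=\log n/n$, we also have
$$(Y^2)_{ii}=\kappa(1+O(\delta)).\tag{9}$$

### B.1 Expansion of $B(z)$

Write $\hat\gamma=2(1+z)$. Call $z$ *admissible* if $|\hat\gamma/\gamma-1|\le C_0(\nu+\kappa)$, where $C_0$ is a sufficiently large constant.

**Lemma B.1.** *The value $z_0$ is admissible, as is every $z\in[z_0-\gamma\nu,z_0]$. For admissible $z$ there are scalars $b_0$ and $b\asymp1/\gamma$ such that*
$$B(z)=b_0I+b\kappa\,(\mathrm{diag}(V)+P).$$
*Here $P$ is symmetric and nonnegative with zero diagonal, and, uniformly in $i$ and $z$,*
$$V_i=a_n\omega_i+O(\delta),\qquad\sum_j|P_{ij}-Q_{ij}|\lesssim\delta .$$

*Proof.* Steps I and II use only $\hat\gamma\ge\gamma_0/2$. Under this condition $z+\lambda\ge\hat\gamma/4$ whenever $|\lambda-1|\le\|Y\|$.

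**Step I: Off-diagonal entries.** Let $f_\tau(\lambda)=\lambda e^{-\tau(z+\lambda)}$, and define
$$b=\int_0^\infty f_\tau'(1)^2d\tau=\int_0^\infty(1-\tau)^2e^{-\hat\gamma\tau}d\tau=\frac{1+(\hat\gamma-1)^2}{\hat\gamma^3}\asymp\frac1{\hat\gamma}.$$
Write $f_\tau(W)=f_\tau(1)I+f_\tau'(1)Y+r_\tau(W)$. On the spectrum of $W$, Taylor's theorem gives
$$|r_\tau(\lambda)|\lesssim(\tau+\tau^2)e^{-\hat\gamma\tau/4}\,\delta\,|\lambda-1|.$$
By (9), $\int_0^\infty\|r_\tau(W)e_i\|^2d\tau\lesssim b\,\delta^2\kappa$. Expanding the square in (6) and applying Cauchy–Schwarz yields
$$\sum_{j\ne i}|B_{ij}-bW_{ij}^2|\lesssim b\kappa\delta .$$
We set $P_{ij}=B_{ij}/(b\kappa)$ for $i\ne j$.

**Step II: Diagonal entries.** Let $\phi=\psi_z/2$. Then $\phi(1)=1/\hat\gamma$ and $\phi'(1)=2(\hat\gamma-1)/\hat\gamma^2$. The first three derivatives of $\phi$ are $O(b)$ for $|\lambda-1|\le\|Y\|$. By (9),
$$h_i=\phi(1)+\phi'(1)Y_{ii}+\tfrac12\phi''(1)\kappa+O(b\kappa\delta).\tag{10}$$
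Now subtract $\sum_{j\ne i}B_{ij}=b\kappa(1+O(\delta))$. With $b_0=\phi(1)+\frac12\phi''(1)\kappa-b\kappa$, we obtain
$$V_i=\frac{2\tilde\chi(\hat\gamma)Y_{ii}}\kappa+O(\delta),\qquad\tilde\chi(s)=\frac{s(s-1)}{1+(s-1)^2}.$$

**Step III: Replacing $\hat\gamma$ by $\gamma$.** The function $s\tilde\chi'(s)$ is bounded. For admissible $z$, the replacement therefore changes $V_i$ by $O((\nu+\kappa)\nu/\kappa)=O(\delta)$. By definition, $2\tilde\chi(\gamma)Y_{ii}/\kappa=a_n\omega_i$.

**Step IV: Locating $z_0$.** Take $z=z_0$. By (7), $1/\gamma$ is an average of values of $\phi$ on the spectrum of $W$. Since $z_0+W\succ0$, the intermediate value theorem gives $\phi(\lambda)=1/\gamma$ for some $\lambda=1+O(\delta)$. Thus
$$\hat\gamma=\gamma\lambda^2+2(1-\lambda)\ge\gamma_0/2 .$$
So (10) applies, and (7) gives $1/\gamma=(1+O(\nu+\kappa))/\hat\gamma$. The constant here does not depend on $C_0$, which proves the admissibility claims. ∎

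For admissible $z$, equation (6) now reads
$$(\Lambda-V_i)q_i=(Pq)_i,\qquad\Lambda=\frac{1/\gamma-b_0}{b\kappa}.\tag{11}$$

### B.2 Proof of Theorem 3.2

Take $z=z_0$ and $q=p$ in (11). By Lemma A.2,
$$\max_iV_i\to a,\qquad\min_iV_i\to-a,\qquad\|V\|_2=o(\sqrt n).$$

**Step I: A bound on $\|p\|_\infty$.** Since $p$ is positive, $\Lambda$ is the largest eigenvalue of $\mathrm{diag}(V)+P$. The Rayleigh quotient of the all-ones vector $\mathbf 1$ gives $\Lambda\ge1-o(1)$. Summing (11) gives $\Lambda\le3$. In particular $\Lambda-V_i\ge(1-a)/2$.

With constants depending on $a$, we therefore have, entrywise,
$$p\le CQp+C\delta\|p\|_\infty\mathbf 1 .$$
Substitute this inequality into itself. All entries of $Q^2$ are at most $4/n$, so $\|p\|_\infty\le C'/n+C'\delta\|p\|_\infty$. Hence $\|p\|_\infty\le2C'/n$.

**Step II: The profile.** Multiplying (11) by $Q$ gives
$$\Lambda(Qp)_i=(Q^2p)_i+(Q(P-Q)p)_i+\sum_jQ_{ij}V_jp_j .$$
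The first term is $(1+o(1))/n$ and the second is $o(1/n)$. The third has modulus at most $(Q^2)_{ii}^{1/2}\|V\|_2\|p\|_\infty=o(1/n)$. Also $(Pp)_i=(Qp)_i+o(1/n)$. Hence, uniformly in $i$,
$$np_i=\frac{1+o(1)}{\Lambda(\Lambda-V_i)}.$$
Averaging over $i$ gives $1=\Lambda^{-2}+o(1)$. Thus $np_i=(1+o(1))/(1-V_i)$, and (2) gives the two limits.

**Step III: All times.** In (7) we have $\Psi=I+O(\delta)$ on $\mathcal X$. The condition number $c_\Phi$ of $\Phi$ is therefore at most $\frac{1+a}{1-a}+o(1)$. After rescaling the isotropic $M_0$, we have $\Phi\preceq M_0\preceq c_\Phi\Phi$. Since $\mathcal T$ preserves this order,
$$\rho^t\Phi\preceq M_t\preceq c_\Phi\rho^t\Phi\qquad\text{for all }t.$$
So $p_{t,i}/p_i\in[1/c_\Phi,c_\Phi]$, which gives the stated bounds. The matrix $G^{1/2}M_tG^{1/2}$ has bounded condition number on $\mathcal X$, so the correction (3) tends to zero uniformly in $t$. ∎

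### B.3 Proof of Theorem 3.3

We write $*$ for $i_*$, the maximizer of $\omega_i$. Since $\chi\le2$ and eventually $a_n>1$, we have $n\le8\sqrt{R\log n}$. Hence $\kappa\lesssim\log n/n$ and $n\|S\|\lesssim\sqrt{\log n/d_{\rm eff}}$, so $\delta\log n\to0$. Set
$$\Gamma=\sqrt{\delta/\log n}+(\log n)^{-3/2}.$$
Then $\delta=o(\Gamma)$ and $\Gamma=o(1/\log n)$. By Lemmas A.2 and B.1, for every admissible $z$,
$$V_*=(1+o(1))a_n,\qquad V_*-V_j\ge a_n\Gamma\quad(j\ne*).$$

**Step I: Solutions near the top are localized.** Let $z$ be admissible, and let $q$ solve (11) with $\|q\|_1=1$. We allow $q$ to have both signs. Suppose $\Lambda\ge V_*-a_n\Gamma/2$. We claim that
$$|q_*|\ge1-1/a-o(1),\qquad\max_{j\ne*}|q_j|=o(1).\tag{12}$$

For every $k$, Cauchy–Schwarz gives
$$\sum_{j\in J}P_{kj}\le2\sqrt{|J|/n}+O(\delta)=o(\Gamma).$$
By symmetry of $P$, $\sum_{j\in J}(P|q|)_j=o(\Gamma)$. Since $\Lambda-V_j\ge\Gamma/2$ for $j\ne*$, equation (11) yields
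$$\sum_{j\in J\setminus\{*\}}|q_j|=o(1).$$

For $j\notin J$ we have $|V_j|=o(a_n)$, while $\Lambda\ge(1-o(1))a_n$. The column sums of $P$ are $1+o(1)$. Therefore
$$\sum_{j\notin J}|q_j|\le\frac{1+o(1)}\Lambda,\quad\text{with equality if }q\ge0.\tag{13}$$
Every entry of $P$ is at most $2/\sqrt n+O(\delta)$, so each $|q_j|$ with $j\notin J$ is $o(1)$. This proves (12).

**Step II: The limiting share.** Take $z=z_0$ and $q=p$. Then $\Lambda-V_*=(Pp)_*/p_*\ge0$, so Step I applies and $p_*$ is bounded away from zero. Since $(Pp)_*=o(1)$, we get $\Lambda=V_*+o(1)$. Equality in (13) now gives $p_*\to1-1/a$. With (2), this proves the three limits at $t=\infty$.

**Step III: A spectral gap.** Put $\Delta=c\gamma\kappa a_n\Gamma$ for a small constant $c$. Then $\Delta\le\gamma\nu$. Suppose that $\mathcal T$ has a unit eigenmatrix $\Phi'\perp\Phi$ whose parameter $z'$ lies in $[z_0-\Delta,z_0]$.

Differentiating (6) gives $|\partial_zB_{**}|\lesssim\gamma^{-2}$ on this interval. Also $B_{**}(z_0)\le1/\gamma$, by (6) and $p>0$. At $z'$ we therefore have
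$$\Lambda-V_*=\frac{1/\gamma-B_{**}(z')}{b\kappa}\ge-\frac{C\Delta}{\gamma\kappa}\ge-\frac{a_n\Gamma}2 .$$
Let $q$ and $q'$ be the vectors attached to $\Phi$ and $\Phi'$ in Section A.2. They are nonzero by (5). By (12), after normalization in $\ell^2$ both lie within $o(1)$ of $\pm e_*$.

On the other hand, pair (4) for each of $\Phi,\Phi'$ with each of $\Phi,\Phi'$. Using $K=I+O(\delta)$ on $\mathcal X$ and $\hat\gamma/\gamma\to1$, we get
$$\|q\|_2\to1,\qquad\|q'\|_2\to1,\qquad\langle q,q'\rangle\to0 .$$
This is a contradiction. Every other eigenvalue of $\mathcal T$ is thus at most $\rho-2\gamma\Delta/n$.

**Step IV: Finite times.** We have $\rho=1+\gamma(\hat\gamma-2)/n\le1+2\gamma^2/n$, with $\hat\gamma$ taken at $z_0$. Since $\kappa a_n=4\chi\nu$ and $\Gamma\ge(\log n)^{-3/2}$,
$$\frac{2\gamma\Delta}{n\rho}\gtrsim\frac{\chi}{(1+n/\gamma^2)\sqrt R\,\log n}=\frac{\log^2n}{t_*}.$$
All eigenvalues of $\mathcal T$ are at least $1-2\gamma\|K\|/n\ge1-3\gamma/n$. This is negative only if $\gamma>n/3$, and then $\rho\ge\gamma^2/(2n)\ge6\gamma/n$. So all eigenvalues are at least $-\rho/2$.

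For $M_0=I$ and $t\ge t_*$ it follows that
$$\|\rho^{-t}M_t-\mathrm{tr}(\Phi)\Phi\|_F\le\sqrt n\,e^{-c'\log^2n}.$$
Since $\mathrm{tr}\,\Phi\ge1$ and $\langle K,\Phi\rangle\ge1/2$, we get $\|p_t-p\|_1\to0$ uniformly in $t\ge t_*$.

**Step V: Eigen-directions.** For $S$ proportional to $I_d$, the eigenvector matrix $U$ of $W$ may be taken Haar distributed. The vector $Xu_k$ is proportional to its $k$th column, so (2) gives $\bar g_t(u_k)\ge p_{t,*}\,nU_{*k}^2$.

Each fixed row of $U$ has the law of $g/\|g\|$ with $g\sim\mathcal N(0,I_n)$. For large $n$,
$$\mathbb P\big(\max_kg_k^2<\log n\big)\le(1-n^{-2/3})^n,\qquad\mathbb P(\|g\|^2>2n)\le e^{-cn}.$$
By a union bound, with probability tending to one every row satisfies $\max_knU_{ik}^2\ge\frac12\log n$. This includes row $*$. ∎

## C Proofs of Sections 4 and 5

### C.1 Proof of Theorem 4.1

Here $z=z_0>0$. We work on the event of Lemma A.1. Then $\|W\|\le L:=C(1+n\|S\|)$, and
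$$\frac{L\nu}\kappa\lesssim\varepsilon,\qquad\frac{n\kappa}2\le\|W\|_F^2\le2n+2n\kappa,\qquad\frac{\|W\|}{\|W\|_F}\lesssim\varepsilon.\tag{14}$$
For every $y>0$, the function $\psi_y$ is $2L/(y+L)$-Lipschitz on $[0,L]$.

**Step I: The row sums of $B$ are nearly equal.** Put
$$K_i=K-x_ix_i^\top,\qquad s_i=x_i^\top K_i(z+K_i)^{-1}x_i\in[0,W_{ii}].$$
The Sherman–Morrison formula gives
$$2h_i=x_i^\top K(z+K)^{-1}x_i=s_i+\psi_z(W_{ii}-s_i).$$
To control $s_i$ for all $z$ at once, write
$$K_i(z+K_i)^{-1}=\int_0^L\frac z{(z+u)^2}\,\mathbf 1[K_i>u]\,du .$$
The weight has total mass $L/(z+L)$. For each $i$, the spectral projections $\mathbf 1[K_i>u]$ take at most $n$ values and are independent of $x_i$. Apply (8) to all of them. With probability at least $1-n^{-2}$, for all $i$ and all $z>0$,
$$\big|s_i-\mathrm{tr}\big(SK_i(z+K_i)^{-1}\big)\big|\lesssim\frac{L\nu}{z+L}.$$

The difference $K(z+K)^{-1}-K_i(z+K_i)^{-1}$ has rank one and norm at most $L/(z+L)$. Since $\|S\|\le\nu$, all $s_i$ lie within $O(L\nu/(z+L))$ of a common value. The Lipschitz bound for $\psi_z$ and $|W_{ii}-1|\lesssim\nu$ now give
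$$\Omega:=\max_ih_i-\min_ih_i\lesssim\frac{L\nu}{z+L}.$$

**Step II: Any two rows of $B$ overlap.** Put $y=100(z+L)$. We have
$$\int_0^\infty e^{-(y-z)\tau}\,We^{-\tau(z+W)}d\tau=W(y+W)^{-1}=\frac{W-\psi_y(W)}y .$$
Cauchy–Schwarz and $2(y-z)\ge y$ give
$$yB_{ij}\ge\big(W_{ij}-\psi_y(W)_{ij}\big)^2\ge\tfrac12W_{ij}^2-\psi_y(W)_{ij}^2 .$$
The function $\psi_y$ is $\frac1{50}$-Lipschitz on $[0,L]$. By the spectral theorem,
$$\sum_{j\ne i}\psi_y(W)_{ij}^2\le\|(\psi_y(W)-\psi_y(W_{ii})I)e_i\|^2\le\frac{\|(W-W_{ii}I)e_i\|^2}{2500}\le\frac{2\kappa}{2500}.$$
By the last bound in Lemma A.1, for $i\ne k$,
$$\sum_j\min(B_{ij},B_{kj})\ge\frac\kappa y\Big(\frac18-\frac4{2500}\Big)\ge\frac\kappa{10y}.$$

**Step III: Comparing the extreme shares.** We use Dobrushin's overlap argument. Let $p_i$ be the largest share and $p_k$ the smallest, with $i\neq k$. Put $\mu_j=\min(B_{ij},B_{kj})$ and $m=\sum_j\mu_j$. By (6),
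$$p_i/\gamma\le\langle\mu,p\rangle+(h_i-m)p_i,\qquad p_k/\gamma\ge\langle\mu,p\rangle+(h_k-m)p_k .$$
By (7), $|h_j-1/\gamma|\le\Omega$ for all $j$. Hence
$$(m-\Omega)p_i\le\langle\mu,p\rangle\le(m+\Omega)p_k .$$
Steps I and II give $\Omega/m\lesssim L\nu/\kappa\lesssim\varepsilon$. So $p_i/p_k=1+O(\varepsilon)$, and (2) gives the claim for $\Sigma_1$.

For $\Sigma_0$, (7) and (14) bound the correction (3) by a constant times
$$\frac{\|\psi_z(W)\|}{\mathrm{tr}\,\psi_z(W)}\le\frac{\|W\|^2}{\|W\|_F^2}\lesssim\varepsilon^2 .\qquad∎$$

### C.2 Proof of Theorem 5.1

We have $\sigma=z_0/n$. By Theorem 4.1 and (7), $u_i^\top\Phi u_i$ is proportional to $(1+O(\varepsilon))\lambda_i/(\lambda_i+\sigma)$. This gives the formula for $D_{\infty,k}$. The first identity in (7) gives
$$\frac1\eta=\frac{1+O(\varepsilon)}{2n}\,\mathrm{tr}\,\psi_{z_0}(W)=\frac{1+O(\varepsilon)}2\sum_i\frac{\lambda_i^2}{\lambda_i+\sigma}.$$

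Now let $\eta=\beta/\|G\|_F$ with $\beta\ge1$. By (14), $\gamma\ge(2/n+2/R)^{-1/2}\ge3$ when the constant $c$ of Theorem 4.1 is small enough. Since every $W_{ii}\ge3/4$,
$$\langle I,\mathcal TI-I\rangle=\frac\gamma n\sum_iW_{ii}(\gamma W_{ii}-2)>0,$$
so $\rho>1$. The equation for $\sigma$ and (14) then give
$$\lambda_1+\sigma\ge\frac{\eta\|G\|_F^2}4\ge\frac{\|G\|_F}4\gtrsim\frac{\lambda_1}\varepsilon .$$
Thus $\lambda_i+\sigma=(1+O(\varepsilon))\sigma$ for all $i$, which proves the last formula. ∎

## D Useful inequalities

**Lemma D.1 (Hanson–Wright inequality [14, Theorem 6.2.1]).** *Let $x\sim\mathcal N(0,S)$, let $A$ be symmetric, and let $u>0$. With probability at least $1-2e^{-u}$,*
$$|x^\top Ax-\mathrm{tr}(SA)|\lesssim\|A\|\big(\|S\|_F\sqrt u+\|S\|u\big).$$

**Lemma D.2 (Cramér-type estimate, a consequence of [15, Lemma 2.3]).** *Let $\zeta^{(n)}$ have mean zero and variance one. Suppose that for every $m\ge3$ its $m$th cumulant has modulus at most $m!/T_n^{m-2}$, where $T_n\to\infty$. If $0\le u_n=o(T_n^{1/3})$ and $g$ is a standard Gaussian, then*
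$$\frac{\mathbb P(\zeta^{(n)}\ge u_n)}{\mathbb P(g\ge u_n)}\to1 .$$
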